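# CHARACTERIZATION OF THE EXACT REGULARIZATION PROPERTY OF THE LINEARIZED BREGMAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman method minimizes $J(x)+\frac1{2\alpha}\|x\|^2$ subject to $Ax=b$. When $J$ is the $\ell_1$-norm and $\alpha$ is large, the result also minimizes $J$ under the same constraints. This paper determines which finite convex functions $J$ have this property for all solvable problems whose optimal value exceeds $\inf J$. We show that the property holds as soon as it holds for problems with at most two equations. If the sublevel sets of $J$ have finitely many facets, for instance if $J$ is semialgebraic, it holds if and only if each level set above $\inf J$ lies in finitely many hyperplanes and spheres centered at the origin. For the nuclear norm and isotropic total variation on arrays of size at least $2\times2$, no strictly convex replacement of the quadratic term works for all data. We also give, for every finite convex $J$, a simple test that decides exactness for almost every such problem.

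**Key words.** linearized Bregman, exact regularization, polyhedral norm, nuclear norm, closed linear image.

**AMS subject classifications.** 52A20, 65K10, 90C25, 90C31.

## 1. Introduction.

Let $n\ge2$, let $J:\mathbb R^n\to\mathbb R$ be convex and nonconstant, and let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The linearized Bregman method is applied to the problem

$$\min\{J(x):Ax=b\}.\tag{1.1}$$

With a suitable step size it converges [2, 10, 18] to the unique solution $x_\alpha$ of

$$\min\Big\{J(x)+\frac1{2\alpha}\|x\|^2:Ax=b\Big\},\tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm. Yin [18] proved that for $J=\|\cdot\|_1$, the point $x_\alpha$ solves (1.1) once $\alpha$ passes a finite threshold. He indicated that his analysis extends to "$\ell_1$-like" functions and suggested the nuclear norm as a candidate. We ask what this class is: *for which functions $J$ does the threshold always exist?*

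We call the data $(A,b)$ *exact* if $x_\alpha$ solves (1.1) for all large $\alpha$. We call them *admissible* if (1.1) has a solution and its optimal value exceeds $\inf J$. The function $J$ is *exact* if all admissible data are exact, for every $m$. For a seminorm, this is the same as asking that all consistent data be exact (see Subsection 1.3).

### 1.1. Contributions.

Our first result reduces the question to very small problems. A function $J$ is exact if and only if all admissible data with at most two equations are exact (Theorem 2.5). No assumption is needed beyond those above, and one equation would not be enough. The same theorem gives an equivalent geometric condition. It also shows that the sublevel sets of an exact function are polyhedral near every non-extreme point.

Our second result is an explicit classification (Theorem 2.7). Suppose that each sublevel set of $J$ has finitely many facets, possibly none. This covers every semialgebraic $J$. Then $J$ is exact if and only if each level set above $\inf J$ lies in finitely many hyperplanes and spheres centered at the origin. In particular, the theorem of [18] extends to some curved norms, such as $\max\{\|x\|_1,\sqrt s\,\|x\|\}$.

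Third, we settle the standard choices of $J$ (Corollary 2.9). The only exact unitarily invariant matrix norms are the multiples of the Frobenius norm. A seminorm with a nontrivial kernel is exact only if it is polyhedral. For the nuclear norm and isotropic total variation on arrays of size at least $2\times 2$, no strictly convex function can replace $\frac12\|x\|^2$ and give exactness for all data.

Finally, we decide exactness for almost all admissible data (Theorem 2.11). Consider the nuclear norm on $n_1\times n_2$ matrices, and let $r$ be the rank of the least-norm solution. Outside a null set, the data are exact if and only if

$$r=1\qquad\text{or}\qquad m=r(n_1+n_2-r).$$

### 1.2. Earlier Work on Exact Regularization.

Exact regularization of linear programs goes back to Mangasarian and Meyer [11]. Ferris and Mangasarian [4] studied convex programs, and Schöpfer [16] treated polyhedral norms. For linear programs, the size of the threshold is analyzed in [7] and, on average, in [5].

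The closest work is that of Friedlander and Tseng [6]. They show that a given instance is exact if and only if an associated selection problem has a Lagrange multiplier, and they give conic instances that are not exact. Their criterion is our starting point. It concerns one instance at a time. To our knowledge, the functions that satisfy it for all constraints have not been determined before.

For the nuclear norm, (1.2) is the model behind singular value thresholding [1]. It is known to be exact when $b$ consists of noiseless measurements of a low-rank matrix and a recovery condition holds [9, 19]. Such data form a null set once $m$ exceeds the number of degrees of freedom of the matrix. Corollary 2.12 describes what happens for almost all other data.

Our proofs use the classical link between multipliers and closed linear images (see [14]) and the characterizations of polyhedra by Mirkil [13] and Klee [8]. Subsection 2.6 uses Minty's parametrization [12] and a theorem of Drusvyatskiy and Lewis [3].

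### 1.3. Exactness as a Property of Sublevel Sets.

Write $\mathcal R(A^\top)$ for the range of $A^\top$ and $x^*$ for the solution of (1.1) with least Euclidean norm. The following lemma is the criterion of [6] in our setting.

**Lemma 1.1.** *The data are exact if and only if some solution $x$ of (1.1) satisfies*

$$-x\in\alpha_0\,\partial J(x)+\mathcal R(A^\top)\quad\text{for some }\alpha_0\ge0.\tag{1.3}$$

*In that case $x=x^*=x_\alpha$ for all $\alpha>\alpha_0$.*

*Proof.* A feasible $x$ equals $x_\alpha$ if and only if $-x\in\alpha\,\partial J(x)+\mathcal R(A^\top)$. If $x$ solves (1.1), there is $p\in\partial J(x)\cap\mathcal R(A^\top)$. The set in question then equals $\alpha(\partial J(x)-p)+\mathcal R(A^\top)$, which grows with $\alpha\ge 0$. Finally, a solution of (1.1) that also solves (1.2) has the least norm among all solutions. □

Suppose $J$ is a seminorm with kernel $M$. Then (1.1) is solvable whenever it is feasible. If its optimal value is zero, then $x^*\perp M\cap\ker A$ and $\mathbb R_+\partial J(x^*)=M^\perp$, so (1.3) holds. Thus, for seminorms, consistent data that are not admissible are always exact.

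From now on, a *sublevel set* means a set

$$B=\{x:J(x)\le c\},\qquad c>\inf J.$$

Its interior is $\{J<c\}$ and its boundary $\operatorname{bd}B$ is $\{J=c\}$. Its normal cone at a boundary point is $N_B(x)=\mathbb R_+\partial J(x)$ [15, Corollary 23.7.1]. A *facet* of $B$ is a face of dimension $n-1$.

Let $L=\{x:Ax=b\}$. The data are admissible with optimal value $c$ if and only if $L$ meets $B$ but not $\operatorname{int}B$. In that case $x^*$ is the least-norm point of $L\cap B$, and exactness means

$$-x^*\in N_B(x^*)+\mathcal R(A^\top).\tag{1.4}$$

Section 2 determines when (1.4) holds for all such $L$, and Section 3 discusses the scope of the results.

## 2. Main Results.

We collect the convex geometry in Subsection 2.1 and characterize exact functions in Subsections 2.2 and 2.3. The remaining subsections treat examples, other regularizers, and generic data.

### 2.1. Radial Cones and Planar Images.

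The convex sets in this subsection need not be closed. The *radial cone* of a convex set $C\subset\mathbb R^k$ at $x\in C$ is

$$K_C(x):=\mathbb R_+(C-x),$$

with no closure taken. We say that $C$ is *polyhedral at $x$* if $K_C(x)$ is finitely generated. A *planar image* of $C$ is its image under a linear map into $\mathbb R^2$. The following facts are standard; see [8].

**Lemma 2.1.** *Let $C$ be convex and $x\in C$.*

1. *If $x+u\in C$ and $0<t<1$, then $K_C(x+tu)=K_C(x)+\mathbb Ru$. In particular, the radial cone of a convex cone $K$ at $u\in K$ is $K+\mathbb Ru$.*
2. *$K_{TC}(Tx)=TK_C(x)$ for linear $T$, and $K_{C\cap C'}(x)=K_C(x)\cap K_{C'}(x)$ for convex $C'\ni x$.*
3. *If $C$ is polyhedral at $x$, then $C$ coincides with $x+K_C(x)$ near $x$, and $\operatorname{cl}C$ has the same radial cone at $x$.*
4. *A compact convex set that is polyhedral at every point is a polytope. A closed convex cone that is polyhedral at every nonzero point is polyhedral.*

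*Proof.* For part 1, the cone $K_C(x+tu)$ contains $\pm u$, and the sets $C-x$ and $C-x-tu$ differ by a multiple of $u$. Part 2 follows from the definition.

For part 3, scale the generators $d_i$ so that $x+d_i\in C$. By Carathéodory's theorem, the convex hull of $0$ and the $d_i$ contains a neighborhood of $0$ in $K_C(x)$. Also $\operatorname{cl}C\subset x+K_C(x)$, because this cone is closed.

By part 3, a point at which a set is polyhedral has a neighborhood containing at most one extreme point of the set. Compactness gives the first claim of part 4. For a cone $K$, apply the same argument to $K\cap[-1,1]^k$, whose nonzero extreme points lie in the compact set $\{d\in K:\|d\|_\infty=1\}$. □

The next lemma lets us pass from dimension two to every dimension.

**Lemma 2.2.** *Let $C$ be a convex set with closed planar images. If $\operatorname{cl}C$ is polyhedral at every point of $C$, then $C$ is closed.*

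*Proof.* Put $D=\operatorname{cl}C$ and let $u\in D$. Consider the linear functionals $f$, including $f=0$, that attain their maximum over $D$ at $u$. Choose one for which

$$E:=\{z\in D:f(z)=f(u)\}$$

has the least dimension. For any linear functional $g$, the sets $C$ and $D$ have the same image under $(f,g)$, since the image of $C$ is closed. Hence

$$g(E\cap C)=g(E)\quad\text{for every linear functional }g.\tag{2.1}$$

Suppose that $u$ is not in the relative interior $\operatorname{ri}E$. Then some $g$ is nonconstant on $E$ and attains its maximum over $E$ at $u$. By (2.1), there is $w\in E\cap C$ with $g(w)=g(u)$.

Let $d_1,\dots,d_l$ generate $K_D(w)$. We have $f(d_i)\le0$ for all $i$. If $f(d_i)=0$, then $w+td_i\in E$ for small $t>0$, so $g(d_i)\le0$. For large $\lambda$, therefore, $(\lambda f+g)(d_i)\le0$ for all $i$. So $\lambda f+g$ attains its maximum over $D$ at $w$, and hence at $u$.

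The maximizers of $(\lambda+1)f+g$ over $D$ now form the set $\{z\in E:g(z)=g(u)\}$. This set contains $u$ and has smaller dimension than $E$, a contradiction.

Thus $u\in\operatorname{ri}E$. By (2.1) and separation, the convex set $E\cap C$ is dense in $E$, so it contains $\operatorname{ri}E$. Hence $u\in C$. □

For closed cones, the following statement is Mirkil's theorem [13]; see also [8]. We include a proof because our cones are not known to be closed in advance.

**Lemma 2.3.** *A convex cone $K\subset\mathbb R^k$ that contains $0$ and has closed planar images is polyhedral.*

*Proof.* We use induction on $k$. For $k\le2$ the cone is closed, hence polyhedral.

Let $k\ge3$ and $u\ne0$. The orthogonal projection of $K$ onto $u^\perp$ has closed planar images, so it is polyhedral. Therefore $K+\mathbb Ru$ is polyhedral. Being closed, it equals $\operatorname{cl}K+\mathbb Ru$. Parts 1 and 4 of Lemma 2.1 show that $\operatorname{cl}K$ is polyhedral, and Lemma 2.2 gives $K=\operatorname{cl}K$. □

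### 2.2. Two Equations Suffice.

Let $B$ be a sublevel set and write $K_x:=K_B(x)$. For $x\in\operatorname{bd}B$, define the *shadow* of $B$ from $x$ by

$$P_x:=\{d\in K_x:\langle x,d\rangle=-1\}.$$

It consists of the normalized directions in which one can move from $x$, stay in $B$, and decrease the Euclidean norm. It is empty exactly when $x$ is the least-norm point of $B$.

**Lemma 2.4.** *Fix $m\ge1$. All admissible data with $m$ rows are exact if and only if $AP_x$ is closed for every $A\in\mathbb R^{m\times n}$, every sublevel set $B$, and every $x\in\operatorname{bd}B$.*

*Proof.* Fix $A$, $B$ and $x$, and put $L=x+\ker A$. We claim that

$$x\text{ is the least-norm point of }L\cap B\iff0\notin AP_x,\tag{2.2}$$

$$-x\in N_B(x)+\mathcal R(A^\top)\iff0\notin\operatorname{cl}(AP_x).\tag{2.3}$$

Both sides of (2.2) say that $\langle x,d\rangle\ge0$ on $K_x\cap\ker A$.

For (2.3), suppose first that $x=A^\top y-\nu$ with $\nu\in N_B(x)$. Then $\langle y,Ad\rangle=-1+\langle\nu,d\rangle\le-1$ for $d\in P_x$, so $0\notin\operatorname{cl}(AP_x)$.

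Conversely, suppose that $0\notin\operatorname{cl}(AP_x)$. If $P_x$ is empty, then $-x\in N_B(x)$. Otherwise, separation gives $y$ with $\langle y,Ad\rangle\le-1$ on $P_x$. Put $\nu=A^\top y-x$. The convex cone

$$\{(\langle x,d\rangle,\langle\nu,d\rangle):d\in K_x\}$$

misses the open quadrant $\{(s,t):s<0<t\}$. Hence there are $\kappa,\lambda\ge0$, not both zero, with $\langle\kappa\nu-\lambda x,d\rangle\le0$ on $K_x$. This says that $\kappa A^\top y-(\kappa+\lambda)x\in N_B(x)$. Dividing by $\kappa+\lambda$ proves (2.3).

If all the sets $AP_x$ are closed, then (2.2) and (2.3) at $x=x^*$ give (1.4).

Now suppose that $v\in\operatorname{cl}(AP_x)\setminus AP_x$, and put $A'=A+vx^\top$. Then $A'P_x=AP_x-v$. By (2.2), $x$ is the least-norm point of $L'\cap B$, where $L'=x+\ker A'$. By (2.3),

$$-x\notin N_B(x)+\mathcal R(A'^\top).$$

If $L'$ met $\operatorname{int}B$, this would contradict the sum rule for normal cones [15, Corollary 23.8.1]. So the data $(A',A'x)$ are admissible and not exact. □

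No rank condition was imposed on $A$, so the case $m=2$ includes single equations.

**Theorem 2.5.** *The following are equivalent.*

1. *$J$ is exact.*
2. *All admissible data with at most two equations are exact.*
3. *Every linear image of every shadow of every sublevel set is closed.*

*If they hold, then each sublevel set $B$ has the following properties.*

- *(a) $B$ is polyhedral at each of its non-extreme points.*
- *(b) Every $x\in\operatorname{bd}B$, except possibly the least-norm point of $B$, lies on a facet or satisfies $N_B(x)=\mathbb R_+x$.*

*Proof.* Statement 3 implies statement 1 by Lemma 2.4, and statement 1 implies statement 2. Assume statement 2. By Lemma 2.4, all shadows have closed planar images.

First we prove (a). Interior points need no argument, so let $x\in\operatorname{bd}B$ with $x\pm d\in B$ and $d\ne0$. By Lemma 2.1, the radial cone is the same at all points $x+td$ with $|t|<1$. Moving $x$ along this segment and rescaling $d$, we may assume that $\langle x,d\rangle=-1$ and $\pm d\in K_x$. With $K^0:=K_x\cap x^\perp$, we then have

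$$P_x=d+K^0,\qquad K_x=K^0+\mathbb Rd.$$

The first identity and Lemma 2.3 show that $K^0$ is polyhedral. The second gives (a).

Next we prove statement 3. Let $x\in\operatorname{bd}B$ be arbitrary and let $d\in P_x$. The radial cone of $P_x$ at $d$ is $(K_x+\mathbb Rd)\cap x^\perp$. For small $t>0$, the cone $K_x+\mathbb Rd$ is the radial cone of $B$ at the non-extreme point $x+td$, so it is polyhedral by (a). Thus $P_x$ is polyhedral at each of its points.

By Lemma 2.1, the same is true of any linear image $TP_x$, and $\operatorname{cl}(TP_x)$ is polyhedral at each point of $TP_x$. The planar images of $TP_x$ are planar images of $P_x$, so they are closed. Lemma 2.2 shows that $TP_x$ is closed.

Finally we prove (b). Here $P_x$ is nonempty. If it is the whole hyperplane $\{d:\langle x,d\rangle=-1\}$, then $N_B(x)=\mathbb R_+x$.

Otherwise the closed set $P_x$ contains a point $d$ of its boundary relative to that hyperplane. Then $d\notin\operatorname{int}K_x$, so some nonzero $\nu\in N_B(x)$ is orthogonal to $d$. For small $t>0$, the point $x+td$ is therefore a non-extreme boundary point of $B$. By (a), $B$ coincides near it with an $n$-dimensional polyhedron, so it lies on a facet. This facet contains the segment from $x$ to $x+2td$, and hence $x$. □

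If the center of the quadratic term is allowed to move, only locally polyhedral sets remain.

**Corollary 2.6.** *Replace $\|x\|^2$ in (1.2) by $\|x-x^0\|^2$. Exactness holds for all admissible data and all $x^0$ if and only if every sublevel set is polyhedral at each of its points. For a seminorm, this means that $J$ is polyhedral.*

*Proof.* By translation, Theorem 2.5 applies with the shadows $\{d\in K_x:\langle x-x^0,d\rangle=-1\}$. If $K_x$ is polyhedral, these are polyhedra and have closed linear images.

Conversely, suppose that exactness always holds. Then every slice of $K_x$ by a hyperplane missing the origin is closed, so $K_x$ is closed. By (a) and Lemma 2.1, $K_x$ is polyhedral at each nonzero point, and hence polyhedral.

For a seminorm with kernel $M$, apply part 4 of Lemma 2.1 to the compact set $B\cap M^\perp$. □

### 2.3. Hyperplanes and Spheres.

A semialgebraic sublevel set has finitely many facets. Indeed, its boundary lies in the zero set of a nonzero polynomial, and each facet contributes a different linear factor. The next theorem therefore classifies all exact semialgebraic functions.

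**Theorem 2.7.** *The following are equivalent.*

1. *$J$ is exact, and each sublevel set has finitely many facets.*
2. *For each $c>\inf J$, the set $\{J=c\}$ is contained in a finite union of hyperplanes and spheres centered at the origin.*

*If $J$ is a norm with these properties, then for each $A$ there is a constant $C(A,J)$ such that $x_\alpha$ solves (1.1) whenever $b\in\mathcal R(A)$ and $\alpha>C(A,J)\|b\|$.*

*Proof.* For a sublevel set $B$ with finitely many facets, let $Q\supset B$ be the intersection of the closed half-spaces that define them. Take $Q=\mathbb R^n$ if there are none. The boundary points that lie on no facet form the set

$$\Sigma:=\operatorname{bd}B\cap\operatorname{int}Q.$$

*Statement 1 implies statement 2.* Near a point of $\Sigma$, write $\operatorname{bd}B$ as the graph of a convex function in suitable orthonormal coordinates. Let $\gamma$ be the resulting locally Lipschitz parametrization. By Theorem 2.5(b), the partial derivatives of $\gamma$ are orthogonal to $\gamma$ almost everywhere. So $\|\gamma\|^2$ is locally constant, and each connected component of $\Sigma$ lies on a sphere centered at the origin.

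It remains to show that there are finitely many components. Fix $o\in\operatorname{int}B$. Send each $z\in Q\setminus B$ to the point where the segment from $o$ to $z$ crosses $\operatorname{bd}B$. This maps $Q\setminus B$ continuously onto $\Sigma$, so it suffices to count the components of $Q\setminus B$.

Write $Q=\operatorname{conv}\{v_1,\dots,v_k\}+\operatorname{cone}\{d_1,\dots,d_l\}$. Each $z\in Q\setminus B$ lies in an open half-space $H$ disjoint from $B$. The convex set $H\cap Q$ contains either some $v_i$ or, for some $j$, all points $v_1+td_j$ with $t$ large. Hence $Q\setminus B$ has at most $k+l$ components.

*Statement 2 implies statement 1.* Each facet must lie in one of the given hyperplanes, because spheres and other hyperplanes meet it in sets of $(n-1)$-dimensional measure zero. So there are finitely many facets.

If a nonempty relatively open piece of $\operatorname{bd}B$ lies in a hyperplane, then it is locally the graph of an affine function, so it meets a facet. Thus each hyperplane meets $\Sigma$ in a relatively closed, nowhere dense set. The part of $\Sigma$ outside the given spheres is relatively open and is covered by finitely many such sets, so it is empty.

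Now take admissible data with optimal value $c$, and put $x=x^*$. If $x$ is the least-norm point of $B$, then $-x\in N_B(x)$ and (1.4) holds. Otherwise, let $O$ be an open ball around $x$ that meets none of the given spheres of radius less than $\|x\|$. Put

$$O':=O\cap\{z:\|z\|<\|x\|\}.$$

The convex set $O'\cap\operatorname{int}Q$ misses $\Sigma$, so it misses $\operatorname{bd}B$. It meets $\operatorname{int}B$, along the segment from $x$ to an interior point of smaller norm. It is therefore contained in $B$. Taking limits gives

$$O'\cap Q\subset B.$$

If $L\cap Q$ had a point of smaller norm than $x$, the segment from $x$ to that point would enter $O'\cap Q$. This would give a point of smaller norm in $L\cap B$. So $x$ is the least-norm point of the polyhedron $L\cap Q$, and

$$-x\in\sum_i\lambda_i\nu_i+\mathcal R(A^\top),\qquad\lambda_i\ge0,\tag{2.4}$$

where the $\nu_i$ are outer normals of the facets through $x$. These belong to $N_B(x)$, so (1.4) holds.

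*The bound for norms.* The case $b=0$ is trivial. Otherwise, normalize the $\nu_i$ so that the facets of the unit ball lie in the hyperplanes $\langle\nu_i,z\rangle=1$. These finitely many vectors serve for all levels $c$, and those appearing in (2.4) belong to $\partial J(x)$. Hence (1.3) holds with $\alpha_0=\sum_i\lambda_i$.

Project (2.4) onto $\ker A$. By Carathéodory's theorem, we may assume that the projected vectors $\nu_i$ with $\lambda_i>0$ are linearly independent. There are finitely many such families, so $\alpha_0\le C'\|x\|$ with $C'$ depending only on $A$ and $J$. Finally $J(x)\le J(A^\dagger b)$, where $A^\dagger$ is the pseudoinverse. This bounds $\|x\|$ by a multiple of $\|b\|$. □

We will use one special case:

$$\text{if }J\text{ is exact, a sublevel set without facets is a ball centered at }0.\tag{2.5}$$

Indeed, the first part of the proof places $\operatorname{bd}B$ in finitely many centered spheres. Since $n\ge2$ and $B\ne\mathbb R^n$, the set $B$ is then bounded. Its boundary is connected, so it lies on a single sphere.

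### 2.4. Three Examples.

*A curved exact norm.* For $1<s<n$, let $J(x)=\max\{\|x\|_1,\sqrt s\,\|x\|\}$. This norm is neither polyhedral nor Euclidean. It is exact by Theorem 2.7, as is the maximum of any polyhedral norm and a multiple of $\|x\|$.

*One equation is not enough.* Let $J$ be the nuclear norm. If $X$ has the reduced singular value decomposition $U\Lambda V^\top$, then [17]

$$\partial J(X)=\{UV^\top+W:\ U^\top W=0,\ WV=0,\ \|W\|_{\rm op}\le1\}.\tag{2.6}$$

Consider a single equation $\langle F,X\rangle=\beta$, scaled so that $\beta>0$ and $\|F\|_{\rm op}=1$. Write $F=UV^\top+W$, where $UV^\top$ collects the $r$ singular values equal to one and $\|W\|_{\rm op}<1$. Then $X=(\beta/r)UV^\top$ is a solution. For large $\alpha$, the matrix

$$P=UV^\top+\Big(1+\frac{\beta}{r\alpha}\Big)W$$

belongs to $\partial J(X)$, and $\alpha P+X=(\alpha+\beta/r)F$. So every single equation is exact.

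On the other hand, consider completing the matrix $\left(\begin{smallmatrix}1&2\\2&t\end{smallmatrix}\right)$. Its nuclear norm is $\sqrt{(1-t)^2+16}$ for $t\le4$, so the unique solution is $t=1$. The objective of (1.2) has derivative $1/\alpha\ne0$ there. Thus $J$ is not exact.

*Infinitely many facets.* Let $e=(1,0)$, and let $B\subset\mathbb R^2$ be the convex hull of $\pm e$ and the points $\pm(\cos\frac1k,\sin\frac1k)$, $k\ge1$. It is polyhedral at every point except $\pm e$. The only ray of $\operatorname{cl}K_e$ missing from $K_e$ has direction $(0,1)$, which is orthogonal to $e$. So $P_e$ is a closed half-line, and likewise $P_{-e}$. The norm with unit ball $B$ is exact by Theorem 2.5. Hence the condition on facets cannot be removed from Theorem 2.7.

Now apply the shear $(s,t)\mapsto(s-\varepsilon t,t)$ with $\varepsilon>0$. The missing direction becomes $(-\varepsilon,1)$, so the new shadow from $e$ is not closed and exactness is lost. The sheared set still has properties (a) and (b). These two properties alone are therefore not sufficient.

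### 2.5. Other Regularizers and the Standard Choices of $J$.

One might hope to repair a function that is not exact by changing the quadratic term. Call $\psi:\mathbb R^n\to\mathbb R$ an *exact regularizer* for $J$ if, for all admissible data, there is $\alpha>0$ such that some solution of (1.1) minimizes $J+\psi/\alpha$ subject to $Ax=b$. Property (a) turns out to be necessary for every strictly convex $\psi$.

**Theorem 2.8.** *If $J$ has a strictly convex exact regularizer, differentiable or not, then each sublevel set is polyhedral at each of its non-extreme points.*

*Proof.* Let $x$ be a non-extreme boundary point of $B$, with $x\pm d\in B$ and $d\ne0$. We first show that $K_x$ is closed.

The function $\psi$ has at most one minimizer on this segment, and the radial cone is constant along its interior. Moving $x$ and changing the sign of $d$ if necessary, we may assume that the directional derivative $\psi'(x;d)$ is negative.

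Suppose that $u\in\operatorname{cl}K_x\setminus K_x$. Since $\pm d\in K_x$, the vector $w=u+sd$ also lies in $\operatorname{cl}K_x\setminus K_x$. For large $s$,

$$\psi'(x;w)\le\psi'(x;u)+s\,\psi'(x;d)<0.$$

As $w$ is a boundary point of $K_x$, some nonzero element of $N_B(x)$ is orthogonal to it. So the line $L=x+\mathbb Rw$ misses $\operatorname{int}B$ and is the feasible set of admissible data.

For $t>0$ we have $x+tw\notin B$. For $t<0$, convexity gives $\psi(x+tw)>\psi(x)$. Thus $x$ is the only solution of (1.1) that could minimize $J+\psi/\alpha$ on $L$. However, $J'(x;\cdot)$ is continuous and nonpositive on $K_x$, so $J'(x;w)\le0$. Hence $w$ is a descent direction of $J+\psi/\alpha$ for every $\alpha$, a contradiction.

We finish by downward induction on the dimension of $M=K_x\cap(-K_x)$, over all non-extreme $x\in B$. The case $M=\mathbb R^n$ is trivial. For nonzero $u\in K_x\cap M^\perp$, the cone $K_x+\mathbb Ru$ is the radial cone of $B$ at a non-extreme point, and it contains a larger subspace than $M$. It is polyhedral by the induction hypothesis. So the closed cone $K_x\cap M^\perp$ is polyhedral at each nonzero point. By Lemma 2.1 it is polyhedral, and so is $K_x=M+(K_x\cap M^\perp)$. □

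**Corollary 2.9.**

1. *A seminorm with a nontrivial kernel has a strictly convex exact regularizer if and only if it is polyhedral.*
2. *Let $J$ be a norm invariant under a connected group of orthogonal matrices with no common nonzero fixed vector. Then $J$ has a strictly convex exact regularizer if and only if its unit ball is strictly convex. Moreover, $J$ is exact if and only if it is a multiple of the Euclidean norm.*
3. *Let $n\ge3$ and $J(x)=\sum_i\phi(x_i)$ with $\phi:\mathbb R\to\mathbb R$ convex. Then $J$ is exact if and only if $\phi$ is piecewise linear with locally finitely many pieces, or $\phi(t)=\phi(0)+at^2$ with $a>0$.*

*Proof.* The "if" statements follow from Theorems 2.5 and 2.7, except for a norm with a strictly convex unit ball, where one takes $\psi=J^2$. We prove the converses.

*Part 1.* The unit ball has no extreme points, so Theorem 2.8 makes it polyhedral at every point. Its intersection with the orthogonal complement of the kernel is then a polytope.

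*Part 2.* The relative interiors of the facets are disjoint open subsets of $\operatorname{bd}B$, so there are at most countably many facets. The orbit of a facet's unit normal is thus countable and connected, and hence a single point. This is impossible, so there are no facets.

By Theorem 2.8, a non-extreme boundary point would lie on a facet. Hence $B$ is strictly convex. The last claim follows from (2.5).

*Part 3.* Suppose first that $\phi$ is affine with slope $\sigma\ne0$ near some $s$. For any $t$, the point $x=(s,s,t,0,\dots,0)$ is a non-extreme point of the sublevel set $\{J\le J(x)\}$. By Theorem 2.5(a), the section

$$\{(x_1,x_3):\sigma(x_1-s)+\phi(x_3)\le\phi(t)\}$$

is polyhedral near $(s,t)$. So $\phi$ is piecewise linear near $t$.

Suppose next that $\phi$ is constant near some $s$, and let $t$ be a point that does not minimize $\phi$. The point $(s,t,t,0,\dots,0)$ is non-extreme in its sublevel set. So the curve $\phi(x_2)+\phi(x_3)=2\phi(t)$ contains a segment starting at $(t,t)$. Both summands are affine along this segment. Hence $\phi$ has an affine piece with nonzero slope, and the first case applies.

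Otherwise $\phi$ is strictly convex, and (2.5) shows that $J$ depends only on $\|x\|$. Thus $\phi$ is even, and the continuous function $t\mapsto\phi(\sqrt t)-\phi(0)$ is additive on $[0,\infty)$, hence linear. □

Part 1 applies to discrete isotropic total variation on a grid of size at least $2\times2$. This seminorm vanishes on constants. It is not polyhedral, because a sum of convex functions is piecewise linear only if each summand is.

Part 2 applies to every unitarily invariant norm on $\mathbb R^{n_1\times n_2}$, with the group $SO(n_1)\times SO(n_2)$. For $n_1,n_2\ge2$, the unit ball of the nuclear norm is not strictly convex. So neither total variation nor the nuclear norm has a strictly convex exact regularizer.

### 2.6. Generic Data.

A function that is not exact may still have many exact instances. We now identify them up to a set of Lebesgue measure zero. Put

$$S(x):=\operatorname{span}\partial J(x).$$

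**Lemma 2.10.** *Fix $1\le m\le n$ and a null set $Z\subset\mathbb R^n$. For almost every $(A,b)$, every pair $(x,p)$ with $Ax=b$ and $0\ne p\in\partial J(x)\cap\mathcal R(A^\top)$ satisfies $x+p\notin Z$ and*

$$\dim\big(Y+\mathcal R(A^\top)\big)=\min\{n,\ \dim Y+m-1\}\tag{2.7}$$

*for both $Y=S(x)$ and $Y=S(x)+\mathbb Rx$.*

*Proof.* Let $a_1,\dots,a_m$ be the rows of $A$. Write $p=A^\top y$, and choose $i$ with $y_i\ne0$. Then

$$a_i=\theta_ip+\sum_{j\ne i}\theta_ja_j\tag{2.8}$$

for some $\theta\in\mathbb R^m$. The pair $(x,p)$ is recovered from $z=x+p$ by the Lipschitz formulas $x=\operatorname{prox}_J(z)$ and $p=z-x$.

For each $i$, these formulas, (2.8) and $b=Ax$ define a locally Lipschitz map

$$\Psi_i:\big(z,(a_j)_{j\ne i},\theta\big)\longmapsto(A,b).$$

Its domain and target both have dimension $mn+m$, so it sends null sets to null sets.

The parameters with $z\in Z$ form a null set. Since $p\in Y$, the left side of (2.7) is the dimension of $Y+\operatorname{span}\{a_j:j\ne i\}$. For fixed $z$, it has the stated value for almost every choice of these $m-1$ vectors. The dimensions involved are Borel functions of the parameters, because $\partial J$ has a closed graph. By Fubini's theorem, (2.7) fails only on a null set of parameters.

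Removing the images of these null sets under $\Psi_1,\dots,\Psi_m$ proves the lemma. □

We use the following result of [3]. If $f$ is a proper convex function on $\mathbb R^n$, then for almost every $z$, each minimizer $x$ of $f-\langle z,\cdot\rangle$ satisfies $z\in\operatorname{ri}\partial f(x)$.

**Theorem 2.11.** *Fix $1\le m\le n$. Outside a null set, admissible data $(A,b)$ are exact if and only if*

$$x^*\in S(x^*)\qquad\text{or}\qquad\dim S(x^*)\ge n-m+1.$$

*Proof.* Apply the result of [3] to $f=J+\frac12\|\cdot\|^2$, and take its exceptional set as $Z$ in Lemma 2.10.

Put $x=x^*$ and choose $p\in\partial J(x)\cap\mathcal R(A^\top)$. Admissibility gives $p\ne0$. Since $x+p\notin Z$, we have $p\in\operatorname{ri}\partial J(x)$, and so $\mathbb R_+\partial J(x)+\mathbb Rp=S(x)$. By Lemma 1.1, exactness is equivalent to

$$x\in S(x)+\mathcal R(A^\top).\tag{2.9}$$

This holds if and only if the two choices of $Y$ give the same dimension in (2.7). That happens if and only if $x\in S(x)$ or $\dim S(x)+m-1\ge n$. □

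For the $\ell_1$-norm, the second condition says that $x^*$ has at most $m$ nonzero entries. For the nuclear norm, it can hold on a set of positive measure only for special values of $m$.

**Corollary 2.12.** *Let $J$ be the nuclear norm on $\mathbb R^{n_1\times n_2}$, let $1\le m\le n_1n_2$, and let $r$ be the rank of the least-norm solution $X^*$. For almost every $(A,b)$, the data are exact if and only if*

$$r=1\qquad\text{or}\qquad m=r(n_1+n_2-r),$$

*and otherwise $\liminf_{\alpha\to\infty}\alpha\|X_\alpha-X^*\|>0$.*

*In particular, suppose that $m\ge n_1+n_2$ and that $m$ is not of the form $k(n_1+n_2-k)$ with $k$ an integer. Then the exact data form a null set.*

*Proof.* Almost all data are admissible. By (2.6),

$$\dim S(X^*)=1+(n_1-r)(n_2-r).$$

So the second condition of Theorem 2.11 reads $r(n_1+n_2-r)\le m$. The matrices of rank $r$ form a smooth manifold of dimension $r(n_1+n_2-r)$. If this is less than $m$, their image under any $A$ is a null set. By Fubini's theorem, strict inequality occurs only for a null set of data. The same argument excludes $r=1$ when $m\ge n_1+n_2$.

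The first condition says that $X^*$ is a multiple of $UV^\top$, which is always true for $r=1$. If it holds with $r\ge2$, then $X^*+P$ has a repeated singular value for every $P\in\partial J(X^*)$. Matrices with a repeated singular value form a null set, which we add to $Z$. This proves the criterion and the last assertion.

If the data are not exact, then (2.9) fails. So there is $D\in\ker A\cap S(X^*)^\perp$ with $\langle X^*,D\rangle=-1$. By (2.6), $D$ is tangent to the manifold of rank-$r$ matrices and orthogonal to $UV^\top$. The nuclear norm is Lipschitz, and it is smooth on that manifold with derivative $\langle UV^\top,\cdot\rangle$ at $X^*$. Hence, for some $C>0$ and all small $t$,

$$J(X^*+tD)\le J(X^*)+Ct^2.$$

Compare $X_\alpha$ with $X^*+tD$ in (1.2), and use $J(X_\alpha)\ge J(X^*)$. This gives

$$\tfrac12\|X_\alpha\|^2\le\tfrac12\|X^*\|^2-t+\big(C\alpha+\tfrac12\|D\|^2\big)t^2.$$

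The left side is at least $\frac12\|X^*\|^2-\|X^*\|\,\|X_\alpha-X^*\|$. For large $\alpha$, take $t=(2C\alpha+\|D\|^2)^{-1}$. We obtain $\|X_\alpha-X^*\|\ge t/(2\|X^*\|)$. □

## 3. Discussions and Conclusions.

For semialgebraic functions, the exact regularization property of the $\ell_1$-norm extends precisely to those whose level sets above the infimum consist of finitely many flat pieces and pieces of centered spheres. The flat pieces behave as in linear programming. The spherical pieces are harmless because the quadratic term is constant on them. For arbitrary finite convex functions, the property is decided by problems with at most two equations, and it forces the sublevel sets to be polyhedral at all non-extreme points.

These results affect how $\alpha$ can be chosen. The strategy in [18] of raising $\alpha$ until the solution is optimal has a finite target for every function covered by Theorem 2.7. For the nuclear norm it usually has none when the data are noisy. Suppose that $(A,b)$ has a joint density and that $m$ is as in the last part of Corollary 2.12. Then, almost surely, the error remains at least of order $1/\alpha$.

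Our analysis assumes that $J$ is finite and allows arbitrary real linear constraints. It does not classify the functions that are exact for a restricted family of matrices, such as entry-sampling operators or complex-linear maps. The proof of Lemma 2.4 replaces $A$ by a rank-one modification, which may leave such a family, so those cases need a different argument.
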